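# A STABLE EXPONENTIAL WORST CASE FOR THE GAUSS-NEWTON METHOD WITH SIMPLE DECREASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subramanian's Gauss-Newton algorithms for the nonlinear complementarity problem accept any step that decreases the merit function. We show that this rule can cost exponentially many iterations, and that perturbing the problem does not help. In each dimension $n\ge4$ we construct a ball of strongly monotone problems whose radius, conditioning and smoothness constants do not depend on $n$. For every problem in the ball the solution is the only stationary point of the merit function. Yet from suitable starting points, which depend on the problem, it takes $\Omega(2^n)$ iterations to halve that function. With an Armijo constant $\sigma\in[2^{-n},1/2]$, the worst case over a neighborhood of the solution is $\Theta(1/\sigma)$ for every problem in the ball. With infinitely many variables there is a ball in which every problem has a nonconvergent run.

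**AMS Classification:** 90C33, 65H10, 65Y20

**Keywords:** Gauss-Newton method, complementarity problem, simple decrease, lower bound

## SIGNIFICANCE AND EXPLANATION

The usual example against simple decrease is a cycle on which the merit function is exactly constant. One might hope that a slight change of the data removes the difficulty. We show that, in the worst case over starting points, an exponential delay can survive every perturbation up to a fixed size.

## 1. Introduction

For $F:\mathbb R^n\to\mathbb R^n$, the problem $NLCP(F)$ asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
Mangasarian [1976] rewrote it as a differentiable system $G(x)=0$. Subramanian [1985] minimized $g=\|G\|^2/2$ along regularized Gauss-Newton directions, halving the step until $g$ decreases. We call this the *simple decrease* rule. Later work on the method includes Subramanian [1993], Subramanian & Xiu [1997] and Dong [2023]. Our references to numbered statements are to the 1985 report.

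Convergence proofs normally use the stronger test of Armijo [1966], and simple decrease is known to be unsafe. The example closest to our subject is in Bertsekas [1999, Section 1.2], where the gradient method approaches a cycle of two points. Yuan [1998] gave an example for trust region methods. Such examples need the merit function to take exactly the same value at distinct limit points. Continuity yields $N$ slow steps for nearby problems, but only in a neighborhood that depends on $N$.

Other lower bounds also concern specially constructed problems. These include the examples of Cartis, Gould & Toint [2010] for Newton's method and the $n$-step example of Dussault, Frappier & Gilbert [2019] for a damped Newton-min method. They also include the oracle bounds of Yudin & Gasnikov [2026], whose dimension is at least of the order of the number of steps. Smoothed analysis (Spielman & Teng [2004]) asks what remains of a worst case after perturbation. Cortild & Cartis [2026] give smoothed complexity bounds in continuous optimization, including bounds for a Gauss-Newton method.

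We prove a lower bound that holds for *every* problem in a ball of fixed radius (Theorem 5.1). The problems are easy: with a fixed positive Armijo constant, the same method converges from the same starting points at a linear rate independent of $n$. With simple decrease it takes $\Omega(2^n)$ steps. We know of no earlier exponential bound for this rule that is stable in this sense.

The proof has two parts. Section 3 shows that, near a two-cycle, the iteration can imitate any smooth map, with $g$ playing the part of the first coordinate. Section 4 constructs a map whose orbits can follow any prescribed sequence of small values in that coordinate, to accuracy $O(2^{-n})$, even after the map is perturbed. The construction uses disjoint branches with overlapping projections, an idea taken from the blenders of Bonatti & Díaz [1996]. It also uses Perron's classical device of a contraction on weighted sequences.

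Norms are Euclidean norms and the operator norms they induce. The closed ball of radius $r$ about $0$ is $B(r)$. Superscripts distinguish vectors, $e^i$ is the $i$th unit vector, and $\mathbf 1$ is the vector of ones. We write $a_\pm=\max\{\pm a,0\}$, and $\circ$ denotes the componentwise product. Two maps are *$\beta$-close* if their difference is bounded by $\beta$ and has Lipschitz constant at most $\beta$. Perturbations of $F$ are measured by
$$\|P\|_*=\max\{\|P(\mathbf 1)\|,\ \sup\|\nabla P\|,\ \operatorname{Lip}(\nabla P)\}.$$
When we allow $n=\infty$, the space $\mathbb R^n$ means $\ell^2$, except that the variable $x$ ranges over $\mathbf 1+\ell^2$.

## 2. Nonlinear equations and the algorithm

Let
$$\varphi(a,b)=(a-b)^2-a|a|-b|b|=2(a_-^2+b_-^2-ab),$$
and put $G_i(x)=\varphi(x_i,F_i(x))$ and $g=\|G\|^2/2$.

**2.1 Theorem** (Mangasarian [1976]). *A point $x$ solves $NLCP(F)$ if and only if $G(x)=0$.*

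The next lemma will exclude other stationary points of $g$ from our examples.

**2.2 Lemma.** *If $\|\nabla F(x)-\frac54I\|<\frac34$ and $\nabla g(x)=0$, then $G(x)=0$.*

**Proof**

We have $\varphi_a=-2(b+2a_-)$ and $\varphi_b=-2(a+2b_-)$. Hence
$$2\varphi_a+\varphi_b=-2(2b_++a_++3a_-)\le0,$$
and by symmetry $\varphi_a+2\varphi_b\le0$. Put $u_i=G_i\varphi_a$ and $v_i=G_i\varphi_b$, with the derivatives evaluated at $(x_i,F_i(x))$. Then
$$\|u+\tfrac54v\|^2-\tfrac9{16}\|v\|^2=(u+\tfrac12v)^T(u+2v)\ge0.$$
Since $0=\nabla g=u+\nabla F^Tv$, we also have $u+\frac54v=(\frac54I-\nabla F)^Tv$. These two relations force $v=0$, and then $u=0$. Euler's identity gives $2G_i^2=x_iu_i+F_iv_i=0$. ■

### 2.3 Damped Gauss-Newton Algorithm

Fix $\mu\in[0,1]$ and $\sigma\in[0,1/2]$, and let
$$p(x)=\big(\nabla G(x)^T\nabla G(x)+\mu g(x)I\big)^{-1}\nabla g(x).$$

1. If $\nabla g(x^k)=0$, stop. Otherwise let $p^k=p(x^k)$.
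2. Let $\omega_k$ be the first of the numbers $\omega=1,\frac12,\frac14,\dots$ for which
$$g(x^k-\omega p^k)<g(x^k)-\sigma\omega\nabla g(x^k)^Tp^k.$$
3. Put $x^{k+1}=x^k-\omega_kp^k$ and repeat.

The choice $\mu=1$, $\sigma=0$ is Subramanian's Algorithm 3.3. We use $\mu=0$ only where $\nabla G$ is nonsingular, and there the choice $\mu=\sigma=0$ is his Algorithm 5.1. For $\sigma>0$, step 2 is Armijo's test.

His Theorem 3.4 asserts that limit points are stationary. As printed, it assumes that $\nabla g$ is Lipschitzian on all of $\mathbb R^n$. This cannot occur, because $\varphi(a,b)\ge\frac32a^2$ for $a\le0$. If Lipschitz continuity is required only on bounded sets, the conclusion fails by the mechanism of Bertsekas's example.

**2.4 Example.** *Let $n=1$, $F(x)=(x-5)/4$, $\mu=1$, $\sigma=0$ and $x^0=0$. Then the iterates have two limit points, neither of them stationary.*

**Proof**

Put $t=x+\frac5{13}$ and $S=t^2+\frac{300}{169}$. For $x\le0$ we have $G=\frac{13}8S$. A unit step sends $t$ to $-r(t)$, where
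$$r(t)=t(\gamma(t)-1),\qquad 1/\gamma(t)=2t^2/S+S/4.$$
The function $\gamma$ decreases for $t>0$, and $\gamma(0.2)>2>\gamma(0.22)>\gamma(0.23)>1.94$. Let $t^*\in(0.2,0.22)$ satisfy $\gamma(t^*)=2$.

On $[t^*,0.23]$ we have $|\gamma'|\le12t$, so $r'\ge0.94-12t^2>0$. Thus $t^*<r(t)<t$ on $(t^*,0.23]$, and this interval contains $r(5/13)=95/429$. Since $g$ increases with $|t|$, every unit step is accepted. The values of $t$ alternate in sign and their moduli decrease to $t^*$. At $t=\pm t^*$ we have $g'\ne0$. ■

This example relies on the symmetry of a parabola. The perturbed problems below need not have any symmetry.

## 3. Embedding a map in the iteration

**3.1 Lemma.** *Given $L\ge1$ and $\beta\in(0,1]$, there are $\rho\in(0,1/100]$ and $K\ge1$, depending only on $L$ and $\beta$, with the following property. Put*
$$\varepsilon=\rho^2,\qquad\delta=\rho^4,\qquad\bar g=\tfrac{72}{25}\varepsilon^2,\qquad X_\pm(\zeta)=\mathbf 1\pm\varepsilon(e^1+\rho\zeta).$$
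*Let $1\le n\le\infty$, and let $T:\mathbb R^n\to\mathbb R^n$ be a $C^\infty$ map with $T$, $\nabla T$ and $\nabla^2T$ bounded by $L$ on $B(8)$. Then there is a $C^\infty$ operator $F^0$ with $\|\nabla^2F^0\|\le K/\varepsilon$ such that, whenever $\|F-F^0\|_*\le\delta$ and $\mu\in[0,1]$:*

1. *$\|\nabla F-\frac54I\|\le\frac7{10}$ everywhere, and $F$ has a zero $x^*$ with $\|x^*-\mathbf 1\|\le2\delta$.*
2. *On $V=\mathbf 1+B(6\varepsilon)$ we have $\|\nabla G+\frac52I\|\le\frac32$, and $\nabla g$ has Lipschitz constant at most $K$.*
3. *There are maps $T_\pm$ and functions $y_\pm$ on $B(6)$, $\beta$-close to $T$ and to $\zeta\mapsto\zeta_1$ respectively, such that*
$$X_\pm(\zeta)-p(X_\pm(\zeta))=X_\mp(T_\pm(\zeta)),\qquad g(X_\pm(\zeta))=\bar g\,(1+\rho y_\pm(\zeta)).$$

**Proof**

In this proof $R=O(t)$ means that both $\sup\|R\|$ and $\operatorname{Lip}(R)$ are at most $t$ times a constant depending only on $L$. This notation obeys the usual rules for sums and products, and for inverses that are uniformly bounded. No constant depends on $n$, because $\|\operatorname{diag}(v)\|\le\|v\|$. We take $\rho$ small enough for the finitely many requirements below.

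*The operator.* Let $\chi$ be a smooth radial cutoff, with a profile independent of $n$, that equals $1$ on $B(7)$ and vanishes outside $B(7.5)$. Put
$$h(\zeta)=-\tfrac12\chi(\zeta)\int_0^{\zeta_1}T(t,\zeta_2,\zeta_3,\dots)\,dt.$$
Then $h=O(1)$, $\nabla h=O(1)$, and $-2\partial_1h=T$ on $B(6)$.

Fix an odd $C^\infty$ function $\psi$ with $0\le\psi'\le\frac32$ and $\psi=1$ on $[\frac34,\infty)$. Define the odd map
$$f(\xi)=\tfrac35\Big[\xi+\psi(\xi_1)e^1+\rho^2h\Big(\frac{\xi-e^1}\rho\Big)-\rho^2h\Big(\frac{-\xi-e^1}\rho\Big)\Big],$$
and let $F^0(\mathbf 1+\varepsilon\xi)=\varepsilon f(\xi)$. We have $\nabla f=O(1)$, which gives the bound on $\nabla^2F^0$.

The first two terms of $f$ have a diagonal Jacobian with entries in $[\frac35,\frac32]$. The Jacobian of the other two has norm at most a constant times $\rho$. So $\|\nabla F-\frac54I\|\le\frac7{10}$ for small $\rho$. Consequently $x\mapsto x-\frac45F(x)$ is a contraction with factor $0.56$. Since $\|F(\mathbf 1)\|\le\delta$, its fixed point is within $2\delta$ of $\mathbf 1$. This proves (1).

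*The direction.* Let $\xi\in B(6)$, $x=\mathbf 1+\varepsilon\xi$ and $\tilde f(\xi)=F(x)/\varepsilon$. Since $\delta=\varepsilon^2$, both $\tilde f-f$ and $\nabla\tilde f-\nabla f$ are $O(\varepsilon)$ on $B(6)$. As $x>0$,
$$G(x)=-2\varepsilon H(\xi),\qquad H=\tilde f+\varepsilon(\xi\circ\tilde f-\tilde f_-\circ\tilde f_-).$$
The expression in parentheses is $O(1)$, and so is its Jacobian
$$\operatorname{diag}(\tilde f)+\operatorname{diag}(\xi+2\tilde f_-)\nabla\tilde f.$$
Hence $H-f=O(\varepsilon)$ and $\nabla H-\nabla f=O(\varepsilon)$. Now (2) follows from $\nabla G=-2\nabla H$ and $\nabla g=4\varepsilon\nabla H^TH$. Moreover,
$$\frac{p(x)}\varepsilon=\Big(\nabla H^T\nabla H+\tfrac12\mu\varepsilon^2\|H\|^2I\Big)^{-1}\nabla H^TH=(\nabla f)^{-1}f+O(\varepsilon).$$

*Local coordinates.* Let $\xi=e^1+\rho\zeta$ with $\zeta\in B(6)$, and regard all quantities as functions of $\zeta$. Then
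$$f=\tfrac35(2e^1+\rho\zeta+\rho^2h),\qquad\nabla f=\tfrac35(I+\rho\nabla h).$$
It follows that
$$\xi-p(x)/\varepsilon=-e^1+2\rho\,\partial_1h+O(\rho^2)=-\big(e^1+\rho\,[T(\zeta)+O(\rho)]\big)$$
and
$$g(x)=2\varepsilon^2\|H\|^2=\bar g\,\big(1+\rho\,[\zeta_1+O(\rho)]\big).$$
Since $f$ is odd, the same calculation applies at $\xi=-(e^1+\rho\zeta)$, with the sign of the first identity reversed. For small $\rho$ the expressions in square brackets are $\beta$-close to $T$ and $\zeta_1$. This proves (3). ■

## 4. Orbits with prescribed values

From now on $\beta=10^{-7}$.

**4.1 Theorem.** *There is an absolute constant $L$ such that, for every finite $n\ge4$, some $C^\infty$ map $T:\mathbb R^n\to\mathbb R^n$ has the following properties.*

1. *$T$, $\nabla T$ and $\nabla^2T$ are bounded by $L$ on $B(8)$.*
2. *For $k\ge0$ let $T_k$ and $y_k$ be $\beta$-close on $B(6)$ to $T$ and to $\zeta\mapsto\zeta_1$ respectively. Then for every $N\ge0$ and all $c_0,\dots,c_N\in[-\frac18,\frac18]$ there are $\zeta^0,\dots,\zeta^N\in B(6)$ with*
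$$\zeta^{k+1}=T_k(\zeta^k)\quad(k<N),\qquad|y_k(\zeta^k)-c_k|\le2^{13-n}\quad(k\le N).$$

We shall lengthen the orbit one step at a time. Each time we correct the whole orbit so that the newest value is right and the recent values do not change. The older values then change by exponentially small amounts.

### 4.2 The construction

Let $d=\lfloor n/4\rfloor$ and $m=2d$. Write vectors as $(u,w)$ with $u\in\mathbb R^m$ and $w\in\mathbb R^{n-m}$. We also regard $\mathbb R^m$ as a subspace of $\mathbb R^{n-m}$.

We say that coordinate $i(k)=1+(k\bmod m)$ is *read* at time $k$. Divide the times $0,1,2,\dots$ into consecutive *epochs* of length $d$. Each epoch reads one half of the coordinates of $u$, and the next epoch reads the other half. Let $D_k$ be the diagonal matrix whose entries are

- $1/8$ at the coordinates read in the epoch of $k$ at times up to and including $k$;
- $1/32$ at the $d$ coordinates of $u$ that are not read at any time in that epoch;
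- $2^{-12}$ at all other coordinates.

Let $Q_k$ be the permutation matrix that exchanges coordinates $1$ and $i(k)$. Both $D_k$ and $Q_k$ have period $m$ in $k$.

Choose a maximal subset $\Sigma$ of the closed unit ball of $\mathbb R^m$ whose points are at least $1/40$ apart. It is finite, and every point of that ball is within $1/40$ of it. For $s\in\Sigma$ put
$$t(k,s)=(s,\ s+3e^{i(k)}),\qquad\text{so that}\quad\|t(k,s)\|\le\sqrt{17}<5.$$
For $0\le k<m$ and $s\in\Sigma$, the $w$-parts of these vectors are at least $1/40$ apart.

Let $\chi_0$ be a smooth radial cutoff on $\mathbb R^{n-m}$, with a profile independent of $n$, that equals $1$ on $B(1/200)$ and vanishes outside $B(1/100)$. For $\zeta=(u,w)$ define
$$T(\zeta)=\sum_{k=0}^{m-1}\sum_{s\in\Sigma}\chi_0\big(w-s-3e^{i(k)}\big)\,Q_{k+1}D_k^{-1}\big(Q_k\zeta-t(k,s)\big).$$
The terms have disjoint supports, so part (1) of Theorem 4.1 holds.

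Now let $T_k$ and $y_k$ be as in part (2). With $\Pi$ the projection onto $B(6)$, put
$$E_k(z)=Q_{k+1}(T_k-T)(Q_k\Pi z),\qquad\theta_k(z)=y_k(Q_k\Pi z)-(\Pi z)_{i(k)},$$
$$Y_k(z)=z_{i(k)}+\theta_k(z).$$
The maps $E_k$ and $\theta_k$ are defined on all of $\mathbb R^n$, are bounded by $\beta$, and have Lipschitz constant at most $\beta$. We study the recurrence
$$z^{k+1}=D_k^{-1}(z^k-t^k)+E_k(z^k),\tag{4.3}$$
where each $t^k$ is to be chosen among the vectors $t(k,s)$. Equivalently,
$$z^k=t^k+D_k\big(z^{k+1}-E_k(z^k)\big).\tag{4.4}$$
Only at the end shall we check that the points $Q_kz^k$ form an orbit of the maps $T_k$.

For a time $\ell$, let $\ell_0$ be the first time of the epoch before that of $\ell$, with $\ell_0=0$ if $\ell<d$. The indices $i(k)$ with $\ell_0\le k\le\ell$ are distinct. Put $I_\ell=\{i(k):\ell_0\le k<\ell\}$.

**4.5 Lemma.** *Let $z^0,\dots,z^\ell$ satisfy (4.3), and let $b\in\mathbb R^n$ vanish on $I_\ell$. Then there is a solution $z^0+v^0,\dots,z^\ell+v^\ell$ of (4.3), with the same vectors $t^k$, such that*

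1. *$Y_\ell(z^\ell+v^\ell)=Y_\ell(z^\ell)+b_{i(\ell)}$, and $Y_k(z^k+v^k)=Y_k(z^k)$ for $\ell_0\le k<\ell$;*
2. *$\|v^\ell-b\|\le20\beta\|b\|$;*
3. *$\|v^k\|\le4\|b\|\,16^{-d}\,4^{-(\ell-k-d)}$ for $0\le k<\ell_0$.*

**Proof**

Assign to each coordinate $j$ a time $\kappa(j)$: put $\kappa(i(k))=k$ for $\ell_0\le k<\ell$, and $\kappa(j)=\ell$ for $j\notin I_\ell$. For $\ell_0\le k<\ell$ let $\nu_k=1/16$ if $k<\ell_0+d$, and $\nu_k=1/64$ otherwise. Then
$$\frac{(D_k)_{jj}}{\nu_k}\ge2\ \text{ if }\kappa(j)\le k,\qquad\frac{(D_k)_{jj}}{\nu_k}\le\frac12\ \text{ if }\kappa(j)>k.\tag{4.6}$$
Indeed, for $k<\ell_0+d$ the entries in these two cases are $1/8$ and at most $1/32$. For later $k$ they are at least $1/32$ and exactly $2^{-12}$.

*A linear problem.* Given vectors $r^k$ and $\gamma$, consider the equations
$$a^k=\nu_k^{-1}D_ka^{k+1}+r^k\quad(\ell_0\le k<\ell),\qquad a_j^{\kappa(j)}=\gamma_j\quad(1\le j\le n).\tag{4.7}$$
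Each coordinate is determined uniquely by solving outward from the time $\kappa(j)$. By (4.6),
$$|a_j^k|\le\tfrac12|a_j^{k+1}|+|r_j^k|\quad(k<\kappa(j)),\qquad|a_j^{k+1}|\le\tfrac12|a_j^k|+|r_j^k|\quad(k\ge\kappa(j)).$$
Form a sequence by inserting $|\gamma_j|$ at position $\kappa(j)$ among the numbers $|r_j^k|$. Its convolution with $(2^{-|k|})_{k\in\mathbb Z}$ dominates $(|a_j^k|)_k$. The kernel has sum $3$. Young's inequality and summation over $j$ give
$$\|a\|\le3\big(\|\gamma\|^2+\|r\|^2\big)^{1/2},\tag{4.8}$$
where $\|a\|^2=\sum_k\|a^k\|^2$, and likewise for $r$.

*The nonlinear problem.* Put $\pi_\ell=1$ and $\pi_k=\nu_k\pi_{k+1}$. We look for $v^k=\pi_ka^k$, $\ell_0\le k\le\ell$, where $a$ solves (4.7) with the data
$$r^k=-\pi_k^{-1}D_k\big[E_k(z^k+\pi_ka^k)-E_k(z^k)\big],$$
$$\gamma_{i(k)}=b_{i(k)}-\pi_k^{-1}\big[\theta_k(z^k+\pi_ka^k)-\theta_k(z^k)\big]\qquad(\ell_0\le k\le\ell),$$
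and $\gamma_j=b_j$ for all other $j$. The first formula makes $z^k+v^k$ satisfy (4.4) for $\ell_0\le k<\ell$. The second gives (1).

Both $r$ and $\gamma$ are $\beta$-Lipschitzian functions of $a$. Let $\Phi(a)$ be the solution of (4.7) with these data. By (4.8), $\Phi$ is a contraction with factor at most $5\beta$, and $\|\Phi(0)\|\le3\|b\|$. Its fixed point therefore satisfies
$$\|a\|\le4\|b\|,\qquad\|a-\Phi(0)\|\le20\beta\|b\|.$$
In $\Phi(0)$ the coordinates in $I_\ell$ vanish at all times, and every other coordinate $j$ equals $b_j$ at time $\ell$. Thus the last vector of $\Phi(0)$ is $b$, which proves (2).

*Earlier times.* For $k=\ell_0-1,\dots,0$, equation (4.4) determines $z^k+v^k$ from its successor as the fixed point of a contraction. Subtraction gives $\|v^k\|\le\frac18(\|v^{k+1}\|+\beta\|v^k\|)$, so $\|v^k\|\le\frac14\|v^{k+1}\|$. Hence
$$\|v^k\|\le4^{-(\ell_0-k)}\,16^{-(\ell-\ell_0)}\,4\|b\|.$$
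If such a $k$ exists, then $\ell-\ell_0\ge d$, and (3) follows. ■

**Proof of Theorem 4.1**

It remains to prove part (2). We proceed in stages $\ell=0,\dots,N$. At the start of stage $\ell$ we have a solution $z^0,\dots,z^\ell$ of (4.3) with
$$\|z^\ell\|\le200,\qquad\|(z_j^\ell)_{j\in I_\ell}\|\le\tfrac78.\tag{4.9}$$
We begin with $z^0=0$.

Let $\bar u\in\mathbb R^m$ agree with $z^\ell$ on $I_\ell$, equal $c_\ell$ at $i(\ell)$, and vanish elsewhere. Then $\|\bar u\|\le1$, so some $s\in\Sigma$ is within $1/40$ of $\bar u$. Put
$$t^\ell=t(\ell,s),\qquad\bar z=(\bar u,\ s+3e^{i(\ell)}),\qquad b=\bar z-z^\ell-\theta_\ell(z^\ell)e^{i(\ell)}.$$
The vector $b$ vanishes on $I_\ell$, has norm at most $206$, and satisfies $b_{i(\ell)}=c_\ell-Y_\ell(z^\ell)$. Replace the sequence by the one given by Lemma 4.5. Now $Y_\ell(z^\ell)=c_\ell$, and
$$\|z^\ell-t^\ell\|\le\tfrac1{40}+\beta+20\beta\cdot206<0.026.\tag{4.10}$$

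If $\ell<N$, define $z^{\ell+1}$ by (4.3). Its norm is at most $2^{12}(0.026)+\beta<200$. Also $I_{\ell+1}\subseteq I_\ell\cup\{i(\ell)\}$, and on this set the entries of $D_\ell$ are at least $1/32$. The corresponding part of $z^{\ell+1}$ therefore has norm at most $32(0.026)+\beta<7/8$. So (4.9) holds for the next stage.

Consider the sequence obtained after stage $N$. The value $Y_k(z^k)$ was equal to $c_k$ after stage $k$. A later stage $\ell$ changes it only if $k<\ell_0$, which implies $\ell-k-d\ge1$. Since $Y_k$ has Lipschitz constant at most $2$, Lemma 4.5(3) gives
$$|Y_k(z^k)-c_k|\le2\cdot4\cdot206\cdot16^{-d}\sum_{j\ge1}4^{-j}\le2^{10-4d}\le2^{13-n}.$$

Finally we locate the sequence. By (4.10), $z^N\in B(6)$. If $z^{k+1}\in B(6)$, then (4.4) gives $\|z^k-t^k\|\le(6+\beta)/8<1$, so $z^k\in B(6)$. The same equation shows that the $w$-part of $z^k-t^k$ has norm at most $2^{-12}(6+\beta)<1/200$.

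Put $\zeta^k=Q_kz^k$. For $k<N$ the cutoff belonging to $t^k$ equals $1$ at $\zeta^k$, and the other cutoffs vanish there. Since $\Pi z^k=z^k$, equation (4.3) says that $\zeta^{k+1}=T_k(\zeta^k)$. Likewise $Y_k(z^k)=y_k(\zeta^k)$ for $k\le N$. ■

## 5. The lower bound

**5.1 Theorem.** *There are absolute constants $\delta,c,C>0$ with the following property. For every finite $n\ge4$ there is a $C^\infty$ operator $F^0:\mathbb R^n\to\mathbb R^n$ such that every $F$ with $\|F-F^0\|_*\le\delta$ satisfies:*

1. *$\|\nabla F-\frac54I\|\le\frac7{10}$ everywhere and $\operatorname{Lip}(\nabla F)\le C$. The problem $NLCP(F)$ has a unique solution $x^*$. This solution is nondegenerate and is the only stationary point of $g$.*

*Moreover, $x^*$ has an open neighborhood $U$ in which Algorithm 2.3 behaves as follows, for every $\mu\in[0,1]$ and $\sigma\in[0,1/2]$.*

2. *From every $x^0\in U$ the algorithm is well defined, and each step satisfies $g(x^{k+1})\le(1-c\sigma)g(x^k)$.*
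3. *There is a nonempty open set of points $x^0\in U$, depending on $F$, $\mu$ and $\sigma$, from which*
$$g(x^k)>\tfrac12g(x^0),\qquad\|\nabla g(x^k)\|>c,\qquad\|x^k-x^*\|>c$$
*for all $k\le c\min\{2^n,1/\sigma\}$. Here $1/0=\infty$.*

*In particular, the largest number of iterations needed to halve $g$ from a point of $U$ is $\Omega(2^n)$ for $\sigma=0$, and is $\Theta(1/\sigma)$ for $2^{-n}\le\sigma\le1/2$.*

**Proof**

Apply Lemma 3.1 to the map $T$ of Theorem 4.1. The numbers $\rho,\varepsilon,\delta,K$ are then absolute constants.

The zero $x^*$ of $F$ is positive, so it is a nondegenerate solution. It is the only solution because $F$ is strongly monotone. Lemma 2.2 and Theorem 2.1 complete the proof of (1).

By Lemma 3.1(2), on $V$ the singular values of $\nabla G$ lie in $[1,4]$, and $\|G(x)\|\ge\|x-x^*\|$. Let
$$U=\{x\in V:\|G(x)\|<\tfrac52\varepsilon\}.$$
Every point of $U$ is within $\frac52\varepsilon+2\delta<3\varepsilon$ of $\mathbf 1$, so $U$ is open. On $U$ we have $\mu g\le1$, and the singular value decomposition of $\nabla G$ gives
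$$\|p\|\le\|G\|,\qquad g\le\nabla g^Tp\le2g.\tag{5.2}$$
Hence all trial points from $U$ lie in $V$, and accepted points lie in $U$. For $x\in U$ and $0<\omega\le1$,
$$g(x-\omega p)\le g(x)-\omega\nabla g^Tp+K\omega^2g(x).$$
At a nonstationary point the test is therefore passed whenever $\omega<1/(2K)$. Thus $\omega_k\ge1/(4K)$, and (2) follows from (5.2).

To prove (3), put
$$\eta=2^{13-n},\qquad\Delta=3\eta+4\sigma/\rho,\qquad N=\lfloor1/(8\Delta)\rfloor,\qquad c_k=-k\Delta.$$
Let $(T_k,y_k)$ be $(T_+,y_+)$ for even $k$ and $(T_-,y_-)$ for odd $k$. Take $\zeta^0,\dots,\zeta^N$ from Theorem 4.1. Put $x^k=X_+(\zeta^k)$ for even $k$ and $x^k=X_-(\zeta^k)$ for odd $k$. By Lemma 3.1(3), $x^{k+1}=x^k-p(x^k)$ for $k<N$.

Since $|y_k|\le7$ and $\rho\le1/100$, we have $0.93\,\bar g\le g(x^k)\le1.07\,\bar g$. It follows that $x^k\in U$ and
$$g(x^k)>\tfrac12g(x^0),\qquad\|\nabla g(x^k)\|\ge\|G(x^k)\|>2\varepsilon.$$
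Also $\|x^k-x^*\|\ge0.94\,\varepsilon-2\delta>\varepsilon/2$.

For $k<N$, Theorem 4.1 and (5.2) give
$$g(x^k)-g(x^{k+1})\ge\bar g\rho(\Delta-2\eta)>4\sigma\bar g\ge\sigma\nabla g(x^k)^Tp(x^k).$$
So every unit step is accepted, and $x^0,\dots,x^N$ are the iterates of the algorithm. The finitely many strict inequalities persist when $x^0$ is moved slightly, because $p$ is continuous on $U$. Finally,
$$\Delta\le(3\cdot2^{13}+4/\rho)\max\{2^{-n},\sigma\}.$$
For small enough $c$, every integer $k\le c\min\{2^n,1/\sigma\}$ is therefore at most $N$. ■

With infinitely many coordinates none has to be read twice, and the values of $g$ can be prescribed exactly.

**5.3 Theorem.** *There are $\delta,c>0$ and a $C^\infty$ operator $F^0:\mathbf 1+\ell^2\to\ell^2$ such that every $F$ with $\|F-F^0\|_*\le\delta$ has property (1) of Theorem 5.1, with a suitable $C$. For each such $F$ and each $\mu\in[0,1]$, Algorithm 2.3 with $\sigma=0$ has a bounded infinite run with $\|\nabla g(x^k)\|>c$ and $\|x^{k+1}-x^k\|>c$ for all $k$.*

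**Proof**

Apply Lemma 3.1 with $L=16$ to $T(\zeta)=2(\zeta_2,\zeta_3,\dots)$, the shift studied by Rolewicz [1969]. Property (1) follows as before. Define $T_k$ and $y_k$ by parity as above, and put
$$E_k=T_k-T,\qquad\theta_k(\zeta)=y_k(\zeta)-\zeta_1,\qquad c_k=2^{-k-3}.$$
On sequences $(\zeta^k)_{k\ge0}$ in $B(1)$, with the supremum metric, consider the map whose $k$th output is
$$\Big(c_k-\theta_k(\zeta^k),\ \tfrac12\big[\zeta^{k+1}-E_k(\zeta^k)\big]\Big).$$
Here the scalar is the first coordinate and the vector supplies the remaining ones. The output has norm at most $\frac18+\beta+\frac12(1+\beta)<1$, and the map is a contraction with factor at most $\frac12+\frac32\beta$.

Its fixed point satisfies $\zeta^{k+1}=T_k(\zeta^k)$ and $y_k(\zeta^k)=c_k$ for all $k$. Define $x^k$ as in the preceding proof. The values $g(x^k)=\bar g(1+\rho c_k)$ decrease strictly, so every unit step is accepted. As before $\|\nabla g(x^k)\|>2\varepsilon$, and consecutive iterates are more than $\varepsilon$ apart. ■

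### 5.4 Remarks

1. Theorem 5.1 holds for every member of the ball. Hence no random perturbation supported in the ball can yield a polynomial bound for simple decrease that is uniform over starting points in $U$. The bad starting points depend on the perturbation, however, and their measure may be very small. We claim nothing about a fixed or a random start. The constants $c$ and $\delta$ are also very small, so the result is an asymptotic one.

2. No trial step is rejected during the slow part of a run. The lower bound therefore holds for any line search that tries the unit step first and accepts it under the test of Algorithm 2.3, whatever it does after a rejection.

3. The accuracy in Theorem 4.1 is best possible apart from the base of the exponential. Suppose that the $T_k$ have Lipschitz constant at most $\Lambda\ge1$, that the $y_k$ have Lipschitz constant at most $2$, and that all sequences in $[-\frac18,\frac18]$ can be followed to accuracy $\eta$. Use target values from a grid of spacing $3\eta$. Distinct target sequences of length $N+1$ then require initial points at least $\eta/(2\Lambda^N)$ apart. Comparing volumes gives
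$$(12\eta)^{-(N+1)}\le(1+24\Lambda^N/\eta)^n,$$
and letting $N\to\infty$ yields $\eta\ge\Lambda^{-n}/12$.

4. The preceding remark limits only our method of proof. We do not know whether, in finite dimension, a ball of problems with dimension-free constants can force more than $2^{O(n)}$ iterations when $\sigma=0$.

## BIBLIOGRAPHY

1. Armijo, L. (1966). Minimization of functions having Lipschitz continuous first partial derivatives, *Pacific J. Math.* **16**, pp 1-3.
2. Bertsekas, D. P. (1999). *Nonlinear Programming*, second edition, Athena Scientific, Belmont.
3. Bonatti, C. and Díaz, L. J. (1996). Persistent nonhyperbolic transitive diffeomorphisms, *Annals of Mathematics* **143**, pp 357-396.
4. Cartis, C., Gould, N. I. M. and Toint, Ph. L. (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optimization* **20**, pp 2833-2852.
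5. Cortild, D. and Cartis, C. (2026). From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282.
6. Dong, L. (2023). A nonmonotone damped Gauss-Newton method for nonlinear complementarity problems, *Italian J. Pure and Applied Math.* **49**, pp 206-215.
7. Dussault, J.-P., Frappier, M. and Gilbert, J. Ch. (2019). A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem, *EURO J. Computational Optimization* **7**, pp 359-380.
8. Mangasarian, O. L. (1976). Equivalence of the complementarity problem to a system of nonlinear equations, *SIAM J. Applied Math.* **31**, pp 89-92.
9. Rolewicz, S. (1969). On orbits of elements, *Studia Mathematica* **32**, pp 17-22.
10. Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* **51**, pp 385-463.
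11. Subramanian, P. K. (1985). Gauss-Newton methods for the nonlinear complementarity problem, Technical Summary Report 2845, Mathematics Research Center, University of Wisconsin-Madison.
12. Subramanian, P. K. (1993). Gauss-Newton methods for the complementarity problem, *J. Opt. Th. Applics.* **77**, pp 467-482.
13. Subramanian, P. K. and Xiu, N. H. (1997). Convergence analysis of Gauss-Newton methods for the complementarity problem, *J. Opt. Th. Applics.* **94**, pp 727-738.
14. Yuan, Y. (1998). An example of non-convergence of trust region algorithms, in *Advances in Nonlinear Programming*, Kluwer, Dordrecht, pp 205-215.
15. Yudin, N. and Gasnikov, A. (2026). Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.
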